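\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{hypothesis}{Assumption}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\tnu}{\tilde{\boldsymbol\nu}}
\newcommand{\sK}{\mathsf K}
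\newcommand{\sz}{\mathsf z}
\newcommand{\ii}{\mathrm i}

\title{Ridge regression for dependent data with a variance profile:\\ Hadamard products of rotationally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of high-dimensional ridge regression is known for designs with independent entries and a variance profile, and for rotationally invariant designs. We treat designs that are heterogeneous and dependent at once: the Hadamard product of a bounded profile with a rotationally invariant matrix of arbitrary spectrum, with row and column correlations. The profile need not be smooth, positive or of low rank. We show that the resolvent is governed by a closed Dyson equation, in which a scalar R-transform is evaluated at a matrix, and we give a globally convergent iteration that solves it. The equation also locates the whole spectrum, including its gaps and the smallest eigenvalue. This yields the training and predictive risks of ridge regression and the risk of the minimum norm least-squares estimator. The formulas for independent entries remain valid if and only if the invariant matrix has a Marchenko--Pastur spectrum or the profile has operator norm $o(n)$. We also obtain the diagonal-valued R-transform of every orthogonally invariant ensemble with a profile, which answers a question left open by Bigot, Dabo and Male.
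\end{abstract}

\section{Introduction}

When the number $p$ of predictors grows in proportion to the sample size $n$, the risk of ridge regression is a spectral statistic of the design, and random matrix theory (RMT) computes it \cite{DW18,HMRT22}. There are two standard ways to leave the setting of independent and identically distributed (iid) data. One keeps the entries independent and lets their variances vary. This is the variance profile model of Bigot, Dabo and Male \cite{BDM24}. The other allows dependence and an arbitrary spectrum, but requires rotational invariance \cite{LS23,LLS24}. An orthogonalised design that is observed with entry-dependent gains, or with a fixed pattern of missing values, belongs to neither class.

The authors of \cite{BDM24} single out the independence of the entries as a main limitation of their work. They also point to an obstacle: simple formulas for the R-transform over the diagonal were available only for Wigner-type matrices and, by their own results, for the associated Gram matrices. We remove this obstacle and treat the two models together.

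Consider the linear model $Y=X\beta_*+\varepsilon$ with an $n\times p$ design
\begin{equation}\label{eq:model}
X=\sqrt n\,W,\qquad W=\Upsilon\circ\big(\Psi^{1/2}Z\,\Sigma^{1/2}\big).
\end{equation}
Here $\circ$ is the Hadamard product, $\Upsilon=(\gamma_{ij})$ is a deterministic real profile, $\Psi$ and $\Sigma$ describe correlations between samples and between features, and $Z$ is rotationally invariant. We put $\widehat\Sigma=W^\top W$ and $\widetilde\Sigma=WW^\top$. The ridge estimator is $\hat\theta_\lambda=(X^\top X+n\lambda I)^{-1}X^\top Y$, and its limit $\hat\theta_0$ is the minimum norm least-squares estimator. For a test pair $\tilde y=\tilde x^\top\beta_*+\tilde\varepsilon$, the predictive and training risks are
\[
\hat r^{test}_\lambda=\EE[(\tilde y-\tilde x^\top\hat\theta_\lambda)^2\mid X],\qquad
\hat r^{train}_\lambda=\tfrac1n\EE[\|Y-X\hat\theta_\lambda\|^2\mid X].
\]
All matrices may depend on $n$. We fix a constant $K>1$ and work under the following assumptions.

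\begin{hypothesis}\label{h1}
The variables $\beta_*,\varepsilon,\tilde x,\tilde\varepsilon$ are centered, mutually independent and independent of $X$. Their covariances are $\frac{\alpha^2}pI_p$, $\sigma^2I_n$, $S$ and $\sigma^2$, where $\alpha,\sigma>0$ are fixed and $\|S\|\le K$.
\end{hypothesis}
\begin{hypothesis}\label{h2}
$Z=U\Lambda V^\top$, where $U,V$ are independent Haar orthogonal matrices and $\Lambda$ is a deterministic $n\times p$ matrix with $\|\Lambda\|\le K$. Moreover $1/K\le p/n\le K$ and $p\ne n$.
\end{hypothesis}
\begin{hypothesis}\label{h3}
$|\gamma_{ij}|\le K$, and $\Psi,\Sigma$ are symmetric with spectra in $[1/K,K]$.
\end{hypothesis}
The ratio $p/n$ may tend to one. Random singular values, such as those of a Gaussian matrix or of a product of Gaussian matrices, are covered by conditioning on $\Lambda$.

\subsection{Main contributions}

Our first contribution is a Dyson equation for the model \eqref{eq:model} (Theorem \ref{thm:dyson}). Its principle is easiest to see for symmetric matrices. Let $A$ be an $N\times N$ orthogonally invariant matrix whose spectral law has R-transform $R$, and let $\Delta[\cdot]$ denote the diagonal part of a matrix. Then the deterministic equivalent of $\Upsilon\circ A$ has the diagonal-valued R-transform
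\begin{equation}\label{eq:Rintro}
\mathcal R(D)=\Delta\big[\Upsilon\,R(D\Upsilon/N)\big],
\end{equation}
where the scalar function $R$ is applied to the matrix $D\Upsilon/N$ (Theorem \ref{thm:sym}). For $R(s)=s$ this is the classical formula for Wigner matrices with a variance profile.

Our second and main contribution is to prove that this equation describes the random matrix, uniformly over all bounded profiles (Theorem \ref{thm:rmt}). Each entry of the resolvent, in any basis, is approximated within $n^{-1/2+\epsilon}$. The spectrum lies within Hausdorff distance $n^{-1/8}$ of the deterministic support. The difficulty is that $W$ has neither independent rows nor any rotational symmetry, and that Hadamard multiplication by $\Upsilon$ can enlarge operator norms by a factor of order $\sqrt n$.

Third, we compute the risks for $\lambda>0$ and for $\lambda=0$ (Theorems \ref{thm:ridge} and \ref{thm:zero}). If the $|\gamma_{ij}|$ and the singular values of $Z$ are bounded below, we prove that the ridgeless risk can only diverge at $p/n=1$, whatever the signs of the profile and the correlations.

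Finally, we determine exactly when the variances of the entries suffice to predict the risk (Theorem \ref{thm:crit}). They usually do not. For every order $r$ of a Hadamard matrix, Section \ref{sec:ex} gives a design with uncorrelated entries of variance one for which, with $c=p/n<1$ and $S=I$,
\begin{equation}\label{eq:ex}
\hat r_0^{test}=\sigma^2+\sigma^2\,\frac{c\,(1-c/r)}{1-c}+o(1).
\end{equation}
The usual double descent formula appears only in the limit $r\to\infty$.

\subsection{Organisation of the paper}

Section \ref{sec:rel} discusses earlier work and Section \ref{sec:main} states the results. Section \ref{sec:ex} solves the equation in examples, and Section \ref{sec:conc} concludes. The proofs are in the Appendix, which ends with the symmetric case \eqref{eq:Rintro}.

\section{Related works}\label{sec:rel}

\subsection{High-dimensional linear regression beyond iid data}

For independent entries, the risks were obtained in \cite{BDM24} from the deterministic equivalents of \cite{HLN07} and the spectral gap of \cite{AEK17}. The analysis has been extended to random features in \cite{DB25}. Multiple descent for heterogeneous data is studied in \cite{HYLA26,MD26}. The dependent designs for which \cite{HYLA26} computes the risk are Gaussian, and become variance profile matrices after a change of basis. Independent rows with different covariances are treated in \cite{WCDS12}, separable covariances in \cite{AZP24}, and rotationally invariant designs in \cite{LS23,LLS24}. Each of these works relies on underlying independent variables or on an invariance of the design.

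\subsection{Variance profiles and invariant matrices in RMT}

The case $R(s)=s$ of \eqref{eq:Rintro} is due to Shlyakhtenko \cite{Shl96}. Independent permutation invariant matrices with profiles are asymptotically free over the diagonal \cite{ACDGM21}, but this does not give the distribution of any one of them.

If $\Upsilon$ is a sum of a fixed number of bounded rank-one profiles, then $W$ is a fixed polynomial in $Z$ and deterministic matrices. Its limit can then be computed by subordination \cite{BMS17}, and outliers are the subject of strong asymptotic freeness \cite{CM14,ZJVM26}. The closest formulas to ours concern block-modified invariant matrices \cite{ANV16}, block matrices with invariant blocks \cite{Bou26}, and the ensembles of Bernard and Hruza \cite{BH24}, whose cyclic cumulants converge to functions of the rescaled indices. Those works concern a fixed number of blocks or a scaling limit, whereas our profile may vary arbitrarily from one entry to the next. When $Z$ is Gaussian, so is $W$, and its spectrum is described by the theory of intrinsic freeness \cite{BBvH23,BCSvH24}.

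Our deterministic model is a free deterministic equivalent in the sense of \cite{SV12}. The idea of interpolating between independent copies of a matrix and a larger model comes from \cite{BBvH23} and, in spin glasses, from \cite{GT02}. Interpolation along a Brownian motion on the group is used in \cite{Par22}. The treatment of the fixed-point iteration follows \cite{HRS07,BMS17}, and the small ball and net scheme for the least singular value is classical \cite{LPRT05}. The main new estimates are Lemmas \ref{lem:key} and \ref{lem:smin}.

\section{Main results}\label{sec:main}

Assumptions \ref{h1}--\ref{h3} hold throughout. An event has \emph{overwhelming probability} if, for every $D$, its probability exceeds $1-n^{-D}$ for large $n$. The threshold depends only on $K$, $D$ and the quantities declared fixed. Constants $C$ depend only on $K$.

\subsection{The Dyson equation}

Let $\mu,\tilde\mu$ be the empirical eigenvalue distributions of $\Lambda^\top\Lambda$ and $\Lambda\Lambda^\top$, with Stieltjes transforms $m(z)=\int(x-z)^{-1}\mu(dx)$ and $\tilde m(z)$. Since $zm\tilde m=z^{-1}+O(z^{-2})$, there is a unique function $\rho(s)=\sum_{k\ge1}c_ks^{k-1}$, analytic near $0$, such that for large $|z|$
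\begin{equation}\label{eq:rho}
-\frac1{z\tilde m}=1+m\,\rho(zm\tilde m),\qquad -\frac1{zm}=1+\frac np\,\tilde m\,\rho(zm\tilde m).
\end{equation}
The two identities are equivalent because $p(1+zm)=n(1+z\tilde m)$. Up to normalisation, $s\rho(s)$ is the rectangular R-transform of \cite{BG09}. The Marchenko--Pastur law of ratio $p/n$ corresponds to $\rho\equiv p/n$.

A \emph{matrix distribution} is a compactly supported measure with positive semi-definite values and total mass $I$.

\begin{theorem}\label{thm:dyson}
(i) There is a unique pair of matrix distributions $\bnu,\tnu$, of sizes $p$ and $n$, whose Stieltjes transforms $T(z),\widetilde T(z)$ satisfy for all large $|z|$
\begin{equation}\label{eq:dyson}
\begin{aligned}
T^{-1}&=-z\Big(I_p+\frac np\,\Sigma\circ\big[\Upsilon^\top\tilde t\,\Upsilon\,\rho(z\,t\,\Upsilon^\top\tilde t\,\Upsilon)\big]\Big),&\qquad t&=\frac1p\,\Sigma\circ T,\\
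\widetilde T^{-1}&=-z\Big(I_n+\Psi\circ\big[\Upsilon t\,\Upsilon^\top\rho(z\,\tilde t\,\Upsilon t\,\Upsilon^\top)\big]\Big),& \tilde t&=\frac1n\,\Psi\circ\widetilde T .
\end{aligned}
\end{equation}
Both are supported in $[0,C]$.

(ii) Suppose that $\Upsilon\neq0$, and write $\Upsilon=F_1F_2^\top$ with $F_1,F_2$ of full column rank. Put $(\Sigma_1,n_1,\mu_1)=(\Psi,n,\tilde\mu)$ and $(\Sigma_2,n_2,\mu_2)=(\Sigma,p,\mu)$. For $\eta>0$, define a map $(\omega_1,\omega_2)\mapsto(\omega_1^+,\omega_2^+)$ by setting, for $\{a,b\}=\{1,2\}$,
\begin{equation}\label{eq:iter}
\begin{gathered}
R_a=\Big(\int(\omega_a+x\omega_b^{-1})^{-1}\mu_a(dx)\Big)^{-1}-\omega_a,\qquad
G_a=\big(\eta I+\Sigma_a\circ[F_aR_aF_a^\top]\big)^{-1},\\
\omega_a^+=\Big(\frac1{n_a}F_a^\top(\Sigma_a\circ G_a)F_a\Big)^{-1}-R_a .
\end{gathered}
\end{equation}
Its iterates converge from every positive definite pair. At the limit, $\widetilde T(-\eta^2)=G_1/\eta$ and $T(-\eta^2)=G_2/\eta$.
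\end{theorem}

Part (ii) computes $T(-\lambda)$ for every $\lambda>0$ without any analytic continuation of $\rho$. For $\Sigma=I$, $\Psi=I$ and $\rho\equiv p/n$, Equation \eqref{eq:dyson} becomes the system used in \cite{HLN07,BDM24}:
\begin{equation}\label{eq:hln}
T_{jj}^{-1}=-z\Big(1+\frac1n\sum_i\gamma_{ij}^2\widetilde T_{ii}\Big),\qquad
\widetilde T_{ii}^{-1}=-z\Big(1+\frac1n\sum_j\gamma_{ij}^2T_{jj}\Big).
\end{equation}

\subsection{Deterministic equivalents of the resolvent and of the spectrum}

\begin{theorem}\label{thm:rmt}
Fix $\epsilon>0$ and a smooth function $\psi$ on $[0,\infty)$, and let $u,v$ be deterministic unit vectors. With overwhelming probability,
\[
\Big|u^\top\Big(\psi(\widehat\Sigma)-\int\psi\,d\bnu\Big)v\Big|\le n^{-1/2+\epsilon}
\qquad\text{and}\qquad
d_{\mathrm H}\big(\spec\widehat\Sigma,\ \supp\bnu\big)\le n^{-1/8},
\]
where $d_{\mathrm H}$ is the Hausdorff distance. The same holds for $\widetilde\Sigma$ and $\tnu$.
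\end{theorem}

Taking $\psi(x)=(x-z)^{-1}$ shows that $T(z)$ approximates the resolvent for every $z\in\CC\setminus\RR^+$. No irreducibility of the profile and no regularity of $\bnu$ are required.

\subsection{Deterministic equivalents of the training and predictive risks for $\lambda>0$}

\begin{theorem}\label{thm:ridge}
Fix $\lambda,\epsilon>0$. With overwhelming probability, $\hat r^{test}_\lambda$ and $\hat r^{train}_\lambda$ are within $n^{-1/2+\epsilon}$ of
\begin{align*}
r^{test}_\lambda&=\sigma^2+\frac{\sigma^2}n\Tr[S\,T(-\lambda)]+\lambda\Big(\frac{\lambda\alpha^2}p-\frac{\sigma^2}n\Big)\Tr[S\,T'(-\lambda)],\\
r^{train}_\lambda&=\frac{\lambda^2\alpha^2}p\Tr\big[\widetilde T(-\lambda)-\lambda\widetilde T'(-\lambda)\big]+\frac{\lambda^2\sigma^2}n\Tr\widetilde T'(-\lambda).
\end{align*}
The degrees of freedom $\frac1p\Tr[\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}]$ are within the same distance of $1-\frac\lambda p\Tr T(-\lambda)$. The function $\lambda\mapsto r_\lambda^{test}$ is minimal at $\lambda_*=\sigma^2p/(\alpha^2n)$.
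\end{theorem}

Thus the expressions of \cite{BDM24} and the optimal parameter persist, provided that \eqref{eq:hln} is replaced by \eqref{eq:dyson}.

\subsection{Deterministic equivalent of the predictive risk for $\lambda=0$}

Let $\tau_n=\min\supp\bnu$ if $p<n$, and $\tau_n=\min\supp\tnu$ if $p>n$. By Theorem \ref{thm:rmt}, the square of the least singular value $s_{\min}(W)$ is within $n^{-1/8}$ of $\tau_n$.

\begin{hypothesis}\label{h4}
$|\gamma_{ij}|\ge1/K$ for all $i,j$, $s_{\min}(\Lambda)\ge1/K$, and $|p/n-1|\ge1/K$.
\end{hypothesis}

\begin{theorem}\label{thm:zero}
(i) Under Assumption \ref{h4}, $\tau_n$ is bounded below by a positive constant depending only on $K$.

(ii) Fix $\tau,\epsilon>0$ and suppose that $\tau_n\ge\tau$. With overwhelming probability, $\hat r_0^{test}$ is within $n^{-1/2+\epsilon}$ of
\[
r_0^{test}=\sigma^2+\frac{\alpha^2}p\Tr[S\,\bnu(\{0\})]+\frac{\sigma^2}n\int_{(0,\infty)}\frac{\Tr[S\,\bnu(dx)]}x=\lim_{\lambda\downarrow0}r_\lambda^{test}.
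\]
\end{theorem}

Part (ii) concerns the estimator $\hat\theta_0$ itself, and it allows zeros in the profile.

\subsection{When the variance profile determines the risk}

Suppose that $\Sigma=I$, $\Psi=I$ and $\Tr\Lambda^\top\Lambda=p$. The entries of $X$ are then centered and uncorrelated with variances $\gamma_{ij}^2$, exactly as in \cite{BDM24}. Let $T^{\rm ind}$ be the solution of \eqref{eq:hln} constructed in \cite{HLN07}.

\begin{theorem}\label{thm:crit}
In this setting, assume that $p/n\to c$ and that $\mu$ converges weakly to $\mu_\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\|T(z)-T^{\rm ind}(z)\|\to0$ for all $z\in\CC\setminus\RR^+$.
\item[(b)] $\frac1p\Tr[T(-\lambda)-T^{\rm ind}(-\lambda)]\to0$ for all $\lambda>0$.
\item[(c)] Either $\mu_\infty$ is the Marchenko--Pastur law of ratio $c$, or $\|\Upsilon\|/n\to0$.
\end{itemize}
\end{theorem}

For $S=I$ the optimally tuned risk is $\sigma^2+\frac{\sigma^2}n\Tr T(-\lambda_*)$. Hence (b) says that the formula for independent entries predicts this risk at every signal-to-noise ratio. Note that $\|\Upsilon\|\ge(np)^{-1/2}\sum_{ij}\gamma_{ij}$. For a nonnegative profile whose average entry is bounded below, the formula therefore fails for every spectrum other than the Marchenko--Pastur law.

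\section{Explicit examples}\label{sec:ex}

Take $\Sigma=I$ and $\Psi=I$. Call $\Upsilon$ \emph{homogeneous} if all powers of $\Upsilon\Upsilon^\top$ and of $\Upsilon^\top\Upsilon$ have constant diagonals, as is the case for block circulant profiles with constant blocks. The fixed-point map in \eqref{eq:dyson}, which is a contraction for large $|z|$, then preserves scalar matrices. So $T$ and $\widetilde T$ are scalar. Taking traces shows that they satisfy \eqref{eq:rho} with $\rho$ replaced by
\begin{equation}\label{eq:homog}
\rho_\Upsilon(s)=\sum_jw_j\,\rho(w_js),\qquad (w_j)\text{ the eigenvalues of }\frac{\Upsilon\Upsilon^\top}{np}.
\end{equation}
The profile thus multiplies the cumulant $c_k$ by $\sum_jw_j^k$; compare \cite[Theorem 5.1]{ANV16}. For independent entries only $c_1$ is present, which explains why all such profiles give a dilated Marchenko--Pastur law in that case.

To obtain \eqref{eq:ex}, let $c=p/n<1$ be fixed and let $Z$ have orthonormal columns. Then $m=1/(1-z)$, and \eqref{eq:rho} shows that $y=s\rho(s)$ solves $y+y^2=cs$. Take $\Upsilon=\Upsilon_0\otimes\one_{n/r}\one_{p/r}^\top$, where $\Upsilon_0$ is a Hadamard matrix of order $r$. Then $\gamma_{ij}^2=1$, and there are $r$ nonzero $w_j$, all equal to $1/r$. Hence $y=s\rho_\Upsilon(s)$ solves $y+y^2/r=cs$.

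At $s=zT\widetilde T$ we have $y=-1-z\widetilde T=-c(1+zT)$, and therefore
\[
y+y^2/r=-c\,T\,(1+y).
\]
By Theorem \ref{thm:zero}(i), this identity extends analytically to $z=0$, where $y=-c$. It gives $T(0)=(1-c/r)/(1-c)$, and \eqref{eq:ex} follows from Theorem \ref{thm:zero}(ii). These designs differ from one another only by deterministic changes of sign.

\section{Conclusion}\label{sec:conc}

A single Dyson equation describes variance profiles, separable correlations and rotationally invariant dependence, alone or in combination. It gives the resolvent, the location of the spectrum, and the ridge and ridgeless risks.

Our model contains Gaussian entries, but not the non-Gaussian independent entries allowed in \cite{BDM24}. A universality theorem covering both remains to be found. We do not expect the exponent $1/8$ to be optimal. It would also be interesting to characterise the zero patterns for which $\tau_n\to0$, in the spirit of \cite{HYLA26}.

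\appendix
\section{Appendix}

From now on $c,C>0$ denote constants depending only on $K$, and dimensions are large in all estimates.

\subsection{The free model and the proof of Theorem \ref{thm:dyson}}

We work with a symmetric matrix. Let $N=N_1+\dots+N_k$ with $k\in\{1,2\}$ and $N_r\ge N/K$. Let $\pi_r$ be the coordinate projections onto the blocks, and let $\GG=\prod_rSO(N_r)$. Let $B,M,\Xi,L$ be real $N\times N$ matrices, the first three symmetric, with $\|B\|,\|\Xi\|,\|L\|,|M_{ij}|\le K$. For $O$ Haar distributed on $\GG$, put
\[
H=B+\Phi(O\Xi O^\top),\qquad \Phi(Y)=M\circ(LYL^\top).
\]
Note that $\|\Phi(Y)\|_\HS\le C\|Y\|_\HS$ in the Hilbert--Schmidt norm. We consider two cases.
\begin{itemize}
\item[(S)] $k=1$ and $L=I$.
\item[(R)] $k=2$ and $N_1\ne N_2$; $B,L$ are block diagonal; the diagonal blocks of $M,\Xi$ vanish.
\end{itemize}
In both cases the law of $O\Xi O^\top$ is unchanged if each $SO(N_r)$ is replaced by $O(N_r)$. Indeed, $\Xi$ commutes with block diagonal orthogonal matrices having any prescribed block determinants. In case (R), one flips a pair of singular vectors or a null vector on the larger side. In particular, in case (R), $O\Xi O^\top$ has the same law as its negative. So $H$ is invariant in law under conjugation by $\pi_1-\pi_2$, and $\EE\psi(H)$ is block diagonal.

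After enlarging $K$, the regression model is the instance of (R) with $B=\diag(I_n,-I_p)$ and $L=\diag(\Psi^{1/2},\Sigma^{1/2})$, in which $M$ and $\Xi$ have upper right blocks $\Upsilon$ and $\Lambda$. Then
\begin{equation}\label{eq:herm}
H=\begin{pmatrix}I&W\\W^\top&-I\end{pmatrix},\qquad H^2-I=\diag(\widetilde\Sigma,\widehat\Sigma).
\end{equation}

\paragraph{Concentration.} The group $SO(d)$ has Ricci curvature $(d-2)/4$ in the Hilbert--Schmidt metric \cite[Appendix F]{AGZ10}. Consider any product of Haar measures and heat kernel measures on such groups with $d\ge N/K$. The Bakry--\'Emery inequalities \cite[Chapters 4 and 5]{BGL14} give, uniformly in the heat kernel times,
\begin{equation}\label{eq:conc}
\Var F\le\frac CN\,\EE|\nabla F|^2,\qquad \PP\big(|F-\EE F|>s\,\mathrm{Lip}(F)\big)\le4e^{-cNs^2}.
\end{equation}
For a unit vector $u$, the function $u^\top Hu$ is $C$-Lipschitz in $O$. Also $\|\EE H\|\le C$, because $\EE\, O\Xi O^\top$ is scalar in case (S) and zero in case (R). A union bound over a $1/4$-net of the sphere gives
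\begin{equation}\label{eq:apriori}
\PP(\|H\|>C)\le e^{-N}.
\end{equation}

\paragraph{Blow-ups.} For an integer $q$, let $H^{(q)}$ be the model built from $B\otimes I_q$, $M\otimes\one_q\one_q^\top$, $\Xi\otimes I_q$, $L\otimes I_q$ and the group $\prod_rSO(qN_r)$. It satisfies the same hypotheses with the same $K$, and $(H^{(q)})^{(2)}=H^{(2q)}$. We write $\tr_q$ for the normalised partial trace over $\CC^q$.

Let $\mathcal B=\bigoplus_rM_{N_r}(\CC)$ and $\mathcal D=\operatorname{span}(\pi_r)$. Let $\mathsf F:\mathcal B\to\mathcal D$ take the normalised trace of each block. In a tracial amalgamated free product, take a self-adjoint element $a$ that has the $\mathcal D$-valued distribution of $\Xi$ and is free from $\mathcal B$ over $\mathcal D$. Let $\mathsf E$ be the trace-preserving conditional expectation onto $\mathcal B$. With $\mathsf e_i$ the diagonal matrix units, define an element $h$ and a matrix distribution $\varpi$ by
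\[
h=B+\sum_{ij}M_{ij}\,\mathsf e_iLaL^\top\mathsf e_j,\qquad \int\psi\,d\varpi=\mathsf E\,\psi(h).
\]
For fixed $N$ and bounded continuous $\psi$,
\begin{equation}\label{eq:limit}
\lim_{q\to\infty}\EE\tr_q\psi(H^{(q)})=\int\psi\,d\varpi .
\end{equation}
Indeed, $H^{(q)}$ is a fixed polynomial in the invariant matrix and in elements of $\mathcal B\otimes I_q$. Its moments therefore converge by asymptotic freeness, and $\varpi$ has compact support. In case (S) asymptotic freeness is \cite[Theorem 5.2]{CS06}. In case (R) it is proved in \cite{BG09} for unitary groups. The orthogonal limit is the same: a trace of a word has the form
\[
\Tr\prod_j(U^\top b_jU)(\Lambda V^\top b_j'V\Lambda^\top),
\]
and its limit is determined by scalar asymptotic freeness for $U$ and for $V$, which gives the same rule for both groups. By \eqref{eq:apriori} and \eqref{eq:limit}, $\supp\varpi\subset[-C,C]$.

We use two facts on operator-valued free cumulants. First, for a self-adjoint $x$ and $\|b^{-1}\|$ small, $G=\mathsf E(b-x)^{-1}$ satisfies \cite{Spe98}
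\begin{equation}\label{eq:RG}
G^{-1}=b-\sum_{j\ge1}\kappa_j(xG,\dots,xG,x).
\end{equation}
Second, freeness from $\mathcal B$ over $\mathcal D$ implies that, for $a_i$ in the algebra generated by $a$ and $\mathcal D$ and for $b_i\in\mathcal B$ \cite[Theorem 3.6]{NSS02},
\begin{equation}\label{eq:nss}
\kappa^{\mathcal B}_j(a_1b_1,\dots,a_{j-1}b_{j-1},a_j)=\kappa_j^{\mathcal D}(a_1\mathsf F(b_1),\dots,a_{j-1}\mathsf F(b_{j-1}),a_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dyson}(i)]
Let $\sz=\pi_1a\pi_2$ and $D_i=\diag(\gamma_{i1},\dots,\gamma_{ip})$. The upper right block of $h$ is
\[
w=\sum_i\mathsf e_i\Psi^{1/2}\sz\,\Sigma^{1/2}D_i .
\]
Let $\bnu,\tnu$ be the distributions of $w^*w$ and $ww^*$ under $\mathsf E$. They are supported in $[0,C]$.

Only even alternating $\mathcal D$-valued cumulants of $\sz,\sz^*$ can be nonzero. Apply \eqref{eq:RG} to $a$ over $\mathcal D$, with $b=\sqrt z$ and $G=-\sqrt z\,(\tilde m\pi_1+m\pi_2)$. Comparison with \eqref{eq:rho} gives
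\[
\kappa^{\mathcal D}_{2j}(\sz,\sz^*,\dots,\sz,\sz^*)=c_j\pi_1,\qquad \kappa^{\mathcal D}_{2j}(\sz^*,\sz,\dots,\sz^*,\sz)=\frac np\,c_j\pi_2 .
\]
For $g\in M_p(\CC)$ and $f\in M_n(\CC)$, put $\hat g=\Sigma\circ g/p$ and $\hat f=\Psi\circ f/n$. Then
\[
\tfrac1p\Tr[\Sigma^{1/2}D_i\,g\,D_l\Sigma^{1/2}]=(\Upsilon\hat g\Upsilon^\top)_{il},\qquad
\tfrac1n\Tr[\Psi^{1/2}\mathsf e_lf\mathsf e_i\Psi^{1/2}]=\hat f_{li}.
\]
Expand each $w$ and $w^*$ in a cumulant and apply \eqref{eq:nss}. The inner factors are the scalars above, and the two outer factors combine to $\mathsf e_i\Psi\mathsf e_l$. Hence
\begin{equation}\label{eq:cum}
\kappa^{\mathcal B}_{2j}(wg_1,w^*f_1,\dots,wg_j,w^*)=c_j\,\Psi\circ\big[\Upsilon\hat g_1\Upsilon^\top\hat f_1\Upsilon\hat g_2\Upsilon^\top\cdots\hat f_{j-1}\Upsilon\hat g_j\Upsilon^\top\big].
\end{equation}
The cumulants starting with $w^*$ are obtained by exchanging rows and columns, with a factor $n/p$. Now apply \eqref{eq:RG} to $w+w^*$, with $b=\sqrt z$ and $G=-\sqrt z\diag(\widetilde T,T)$. This gives \eqref{eq:dyson}.

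For uniqueness, use the unknowns $P=-zT$ and $\widetilde P=-z\widetilde T$. The system reads $P=(I+\mathcal E)^{-1}$ and $\widetilde P=(I+\widetilde{\mathcal E})^{-1}$. On the ball $\|P\|,\|\widetilde P\|\le2$, the maps $\mathcal E,\widetilde{\mathcal E}$ and their differentials are $O(1/|z|)$. For large $|z|$ the system is thus a contraction of this ball, and every pair of matrix distributions gives a point of the ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyson}(ii)]
Write $\re Y=(Y+Y^*)/2$. If $\mathcal L$ is completely positive with $\mathcal L(I)>0$, and if $\re Y>0$, then
\begin{equation}\label{eq:schur}
\re\big[\mathcal L(Y^{-1})^{-1}\big]\ge\mathcal L\big((\re Y)^{-1}\big)^{-1}.
\end{equation}
To see this, write $\mathcal L(Y)=V^*YV$ after amplifying $Y$. Given $x$, put $y=Y^{-1}V\mathcal L(Y^{-1})^{-1}x$. Then $V^*y=x$ and $x^*\mathcal L(Y^{-1})^{-1}x=y^*Yy$. The minimum of $y^*(\re Y)y$ under the constraint $V^*y=x$ is the quadratic form of the right side of \eqref{eq:schur}.

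We now allow complex $\eta$ with $\re\eta>0$, and pairs in $\mathcal O_\delta=\{\re\omega_1>\delta,\ \re\omega_2>\delta\}$. Since $\re(\omega_a+x\omega_b^{-1})\ge\re\omega_a$, inequality \eqref{eq:schur} gives $\re R_a\ge0$.

Regard $Y=\omega_a+x\omega_b^{-1}$ as an operator on vector-valued $L^2(\mu_a)$, split into constants and their orthogonal complement. The Schur complement formula gives
\[
R_a=\Big(\int x\,d\mu_a\Big)\omega_b^{-1}-Y_{01}Y_{11}^{-1}Y_{10},\qquad \|Y_{01}\|,\|Y_{10}\|\le K^2/\delta,\quad \|Y_{11}^{-1}\|\le1/\delta .
\]
Thus $R_a$ stays in a compact subset of $\{\re R\ge0\}$, and $\omega_a^+$ is bounded on $\mathcal O_\delta$.

Let $\mathbf A$ be the block row formed by the matrices $\diag(f)\Sigma_a^{1/2}$, where $f$ runs over the columns of $F_a$. Then
\[
\Sigma_a\circ[F_aRF_a^\top]=\mathbf A(R\otimes I)\mathbf A^\top,\qquad
\mathcal L_a(G):=\tfrac1{n_a}F_a^\top(\Sigma_a\circ G)F_a=\tr_{n_a}(\mathbf A^\top G\mathbf A).
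\]
Choose $\theta>0$ with $\theta\|\mathbf A\|^2\le1$ for both values of $a$. We have $\re G_a^{-1}\ge\mathbf A\big((\re R_a+\theta\re\eta)\otimes I\big)\mathbf A^\top$. Therefore $\mathcal L_a\big((\re G_a^{-1})^{-1}\big)\le(\re R_a+\theta\re\eta)^{-1}$, and \eqref{eq:schur} gives $\re\omega_a^+\ge\theta\re\eta$.

For $0<\delta<\theta\re\eta$, the holomorphic map \eqref{eq:iter} thus sends the convex domain $\mathcal O_\delta$ into a compact subset of itself. By the Earle--Hamilton theorem \cite{EH70}, it has a unique fixed point, which attracts all orbits. By Vitali's theorem this fixed point is holomorphic in $\eta$.

At the fixed point, put $g_a=\mathcal L_a(G_a)=(\omega_a+R_a)^{-1}$ and $\zeta=-\omega_2\omega_1$. The definition of $R_a$ gives $g_1=\tilde m(\zeta)\omega_2$ and $g_2=\omega_1m(\zeta)$. For large real $\eta$ we have $\|\zeta^{-1}\|\le(\theta\eta)^{-2}$, so \eqref{eq:rho} may be evaluated at $\zeta$:
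\[
g_2\,\rho(-g_1g_2)=\omega_1\big(-\zeta^{-1}\tilde m(\zeta)^{-1}-I\big)=g_1^{-1}-\omega_1=R_1 .
\]
In the same way, $R_2=\frac npg_1\rho(-g_2g_1)$. Substituting these in the definition of $G_a$ shows that $(G_2/\eta,G_1/\eta)$ solves \eqref{eq:dyson} at $z=-\eta^2$. Since $\eta\|G_a\|\le1$, it equals $(T,\widetilde T)$ by the uniqueness above. Analytic continuation extends this equality to all $\eta>0$.
\end{proof}

\subsection{Derivation of the deterministic equivalents}

\begin{theorem}\label{thm:gen}
In cases (S) and (R), fix $\epsilon>0$ and a smooth function $\psi$ on $\RR$, and let $x,y$ be deterministic unit vectors. With overwhelming probability,
\[
\Big|x^\top\Big(\psi(H)-\int\psi\,d\varpi\Big)y\Big|\le N^{-1/2+\epsilon},\qquad d_{\mathrm H}(\spec H,\supp\varpi)\le CN^{-2/15}\log N .
\]
\end{theorem}

We compare $H$ with $H^{(2)}$ and then sum the errors over successive doublings. We write $\xi\prec b$ if $\|\xi\|_{L^s}\le C_{s,\epsilon}N^\epsilon b$ for all $s\ge1$ and $\epsilon>0$. This relation is preserved under maxima over polynomially many indices.

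\paragraph{The interpolation.} We work on $\RR^N\otimes\RR^2$, and we keep the letters $B,M,\Xi,L,\pi_r,\Phi$ for the doubled objects. Let $O=O'\oplus O''$ be Haar distributed on $\GG\times\GG$, with one factor acting on each copy of $\RR^N$. Let $\varsigma_a=\pm1$ indicate the copy that contains the index $a$, and let $J=\diag(\varsigma_a)$. The symbol $\sum'$ denotes a sum over ordered pairs $(a,b)$ lying in the same block $\pi_r$.

Put $\mathsf k_{ab}=e_ae_b^\top-e_be_a^\top$. Let $\Omega_t$ be the Brownian motion on $\prod_rSO(2N_r)$, independent of $O$ and started at $I$, with generator
\[
f\mapsto\frac1N{\sum}'\frac{d^2}{ds^2}f(\Omega e^{s\mathsf k_{ab}})\Big|_{s=0}.
\]
This is $4/N$ times the Laplace--Beltrami operator. Put
\[
A=\Omega_tO\Xi O^\top\Omega_t^\top,\qquad H_t=B+\Phi(A).
\]
Then $H_0$ is the direct sum of two independent copies of $H$. By the curvature bound, the semigroup contracts Lipschitz constants by $e^{-ct}$. The group has diameter at most $C\sqrt N$. Hence, for $F$ Lipschitz in the Hilbert--Schmidt norm,
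\begin{equation}\label{eq:mix}
|\EE F(H_t)-\EE F(H^{(2)})|\le C\sqrt N\,e^{-ct}\,\mathrm{Lip}(F).
\end{equation}
Finally, put $\sK_{ab}=\Omega_t\mathsf k_{ab}\Omega_t^\top$, $Y_{ab}=\Phi([\sK_{ab},A])$ and $J_r=\Omega_t\pi_rJ\Omega_t^\top$. Expanding the product gives
\begin{equation}\label{eq:cov}
\sum_{a,b\text{ in block }r}\varsigma_a\varsigma_b(\sK_{ab})_{ij}(\sK_{ab})_{kl}=2(J_r)_{ik}(J_r)_{jl}-2(J_r)_{il}(J_r)_{jk}.
\end{equation}

\begin{lemma}\label{lem:der}
There is a random symmetric matrix $\mathcal N$, with $\|\mathcal N\|\le CN^{-1/2}$, such that for every smooth $F$
\[
\frac d{dt}\EE F(H_t)=-\EE\,DF(H_t)[\mathcal N]-\frac1N\EE{\sum}'\varsigma_a\varsigma_b\,D^2F(H_t)[Y_{ab},Y_{ab}].
\]
\end{lemma}

\begin{proof}
Apart from the factor $1/N$, the term $(a,b)$ of the generator contributes
\[
DF(H_t)\big[\Phi([\sK_{ab},[\sK_{ab},A]])\big]+D^2F(H_t)[Y_{ab},Y_{ab}].
\]
If $\varsigma_a=\varsigma_b$, then $e^{s\mathsf k_{ab}}O$ has the law of $O$, so this term has mean zero. We may therefore multiply every term by $-\varsigma_a\varsigma_b$. This gives the formula, with $\mathcal N=\frac1N\Phi\big({\sum}'\varsigma_a\varsigma_b[\sK_{ab},[\sK_{ab},A]]\big)$.

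By \eqref{eq:cov}, ${\sum}'\varsigma_a\varsigma_b\sK_{ab}Y\sK_{ab}=2\sum_r\big(J_rY^\top J_r-J_r\Tr[J_rY]\big)$. We have $\Tr J_r=0$ and
\[
\Tr[J_rA]=\Tr[\pi_rJO\Xi O^\top]=\Tr[\pi_rJ\Xi]=0 .
\]
Taking $Y=I$ and $Y=A$ shows that the argument of $\Phi$ has operator norm at most $C$. Thus $\|\mathcal N\|_\HS\le CN^{-1/2}$.
\end{proof}

The second-order term involves the linear map $\mathcal S(G)=\frac1N{\sum}'\varsigma_a\varsigma_bY_{ab}GY_{ab}$. The next lemma shows that the signs make it small in operator norm.

\begin{lemma}\label{lem:key}
Uniformly in $t\ge0$ and $u\in\RR$, we have $\|\mathcal S(e^{\ii uH_t})\|\prec(1+|u|)N^{-1/2}$.
\end{lemma}

\begin{proof}
Let $G=e^{\ii uH_t}$, $\ell=1+|u|$ and $D_i=\diag(M_{ij})_j$. By \eqref{eq:cov}, $\mathcal S(G)$ is a signed sum of a bounded number of matrices of the two forms
\begin{align*}
\mathcal U_{il}&=\frac1NP_{il}\sum_{jk}M_{ij}M_{kl}G_{jk}Q_{jk}=\frac1NP_{il}\Tr[D_iGD_lQ^\top],\\
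\mathcal V_{il}&=\frac1N\sum_{jk}M_{ij}M_{kl}G_{jk}P_{ik}Q_{jl}=\frac1N(PD_lG^\top D_iQ)_{il}.
\end{align*}
Here $P$ and $Q$ are each of the form $LA^{\iota}J_rA^{\iota'}L^\top$, with $\iota,\iota'\in\{0,1\}$. The matrices $P,Q,G$ have bounded operator norms. As functions of $(\Omega_t,O)$, in Hilbert--Schmidt norm, $P$ and $Q$ are $C$-Lipschitz and $G$ is $C\ell$-Lipschitz.

\emph{Step 1: the matrix $\mathcal U$.} Let $\mathsf s$ exchange the two copies. The map $(\Omega_t,O)\mapsto(\mathsf s\Omega_t\mathsf s,\mathsf sO\mathsf s)$ preserves the law. It sends $A$ to $\mathsf sA\mathsf s$ and $J_r$ to $-\mathsf sJ_r\mathsf s$, hence $G$ to $\mathsf sG\mathsf s$ and $Q$ to $-\mathsf sQ\mathsf s$. Every $D_i$ commutes with $\mathsf s$. Thus $\Tr[D_iGD_lQ^\top]$ changes sign, and so it has mean zero.

This trace is $C\ell\sqrt N$-Lipschitz, so it is $\prec\ell$ by \eqref{eq:conc}. Since $\|P\|_\HS\le C\sqrt N$, we get $\|\mathcal U\|_\HS\prec\ell N^{-1/2}$.

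\emph{Step 2: the fluctuations of $\mathcal V$.} Each $N\mathcal V_{il}$ is $C\ell$-Lipschitz. Hence $\mathcal V_{il}-\EE\mathcal V_{il}\prec\ell N^{-3/2}$, and $\|\mathcal V-\EE\mathcal V\|_\HS\prec\ell N^{-1/2}$.

\emph{Step 3: the mean of $\mathcal V$.} Let $\Theta$ be deterministic with $\|\Theta\|_\HS=1$. It remains to bound
\[
\sum_{ijkl}\Theta_{il}M_{ij}M_{kl}\,\EE[G_{jk}P_{ik}Q_{jl}]
\]
by $C\ell\sqrt N$. With bars denoting expectations, we split
\[
\EE[G_{jk}P_{ik}Q_{jl}]=\Cov(G_{jk},P_{ik}Q_{jl})+\bar G_{jk}\Cov(P_{ik},Q_{jl})+\bar G_{jk}\bar P_{ik}\bar Q_{jl}.
\]

The first part contributes $\sum_{jk}\Cov(G_{jk},\xi_{jk})$, where $\xi_{jk}=(Pe_k)^\top D_j\Theta D_k(Q^\top e_j)$. The Poincar\'e inequality in \eqref{eq:conc} gives
\[
\Var\xi_{jk}\le\frac CN\,\EE\big[\|\Theta D_kQ^\top e_j\|^2+\|\Theta^\top D_jPe_k\|^2\big].
\]
The first squared norm sums over $j$ to $\|\Theta D_kQ^\top\|_\HS^2\le C$, and the second sums over $k$ to at most $C$. So $\sum_{jk}\Var\xi_{jk}\le C$. Since $\sum_{jk}\Var G_{jk}\le C\ell^2N$, the Cauchy--Schwarz inequality gives the bound $C\ell\sqrt N$.

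The second part contributes $\sum_{ik}\Cov\big(P_{ik},\sum_{jl}\Theta_{il}M_{ij}M_{kl}\bar G_{jk}Q_{jl}\big)$. The inner sum is a linear form in $Q$, of norm at most $C\|\Theta^\top e_i\|\,\|\bar Ge_k\|$. By \eqref{eq:conc}, the contribution is at most $\frac CN\sum_{ik}\|\Theta^\top e_i\|\le C\sqrt N$.

For the third part, note that $(\Omega_t,O)\mapsto(g\Omega_tg^\top,gO)$ preserves the law for every $g\in\GG\times\GG$, and conjugates $A$ and $J_r$ by $g$. By Schur's lemma, $\EE[A^\iota J_rA^{\iota'}]$ is diagonal.

In case (S), $\bar P$ and $\bar Q$ are therefore diagonal. The contribution is $\sum_{il}\Theta_{il}M_{il}^2\bar G_{li}\bar P_{ii}\bar Q_{ll}$, which is at most $C\|\bar G\|_\HS\le C\sqrt N$.

In case (R), $\bar P$ is block diagonal. So is $\bar G$, because $A$ and $-A$ have the same law. Thus $\bar G_{jk}\bar P_{ik}\neq0$ forces $i$ and $j$ into the same block, where $M_{ij}=0$. The contribution vanishes.
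\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
\emph{Step 1: smooth functions.} Apply Lemma \ref{lem:der} to $F(H)=x^\top e^{\ii uH}y$, for unit vectors in the doubled space. By Duhamel's formula, $|DF[\mathcal N]|\le|u|\,\|\mathcal N\|$ and
\[
D^2F[Y,Y]=-2u^2\int_{s_1+s_2+s_3=1,\ s_i\ge0}x^\top e^{\ii s_1uH}Ye^{\ii s_2uH}Ye^{\ii s_3uH}y\;ds_1ds_2 .
\]
Lemma \ref{lem:key} gives $|\frac d{dt}\EE F(H_t)|\prec(1+|u|)^3N^{-1/2}$. Integrating up to $t=C\log N$ and using \eqref{eq:mix}, we obtain
\[
\|\EE\tr_2e^{\ii uH^{(2)}}-\EE e^{\ii uH}\|\le C_\epsilon(1+|u|)^3N^{-1/2+\epsilon}.
\]
Apply this to each $H^{(2^j)}$ and sum over $j$. Normalised partial traces are contractions, so by \eqref{eq:limit} the same bound holds for $\|\EE e^{\ii uH}-\int e^{\ii us}\varpi(ds)\|$. Fourier inversion and \eqref{eq:conc} give the first claim for compactly supported $\psi$. The bound \eqref{eq:apriori} removes this restriction.

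\emph{Step 2: a multiplicative comparison.} Let $E\in\RR$, $N^{-2/15}\le\eta\le1$ and $f(s)=1/\cosh((s-E)/\eta)$. Put $F(H)=\Tr f(H)$ and $\phi_q=(qN)^{-1}\EE F(H^{(q)})$. We claim that
\begin{equation}\label{eq:mult}
\max(\phi_1,\phi_2)\le(1+N^{-1/50})\min(\phi_1,\phi_2)+N^{-3}.
\end{equation}

Since $|f'|\le f/\eta$, we have $|DF(H_t)[\mathcal N]|\le C\eta^{-1}N^{-1/2}F(H_t)$. If $(s_i,w_i)$ are the eigenpairs of $H_t$, then
\[
D^2F(H_t)[Y,Y]=\sum_{ij}\frac{f'(s_i)-f'(s_j)}{s_i-s_j}\,(w_i^\top Yw_j)^2 .
\]
Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Define
\[
g_s(s')=\frac12\,\chi\Big(\frac{s-s'}\eta\Big)\frac{f'(s)-f'(s')}{s-s'}+\Big(1-\chi\Big(\frac{s-s'}\eta\Big)\Big)\frac{f'(s)}{s-s'}.
\]
The divided difference of $f'$ equals $g_s(s')+g_{s'}(s)$. Therefore
\[
\frac1N{\sum}'\varsigma_a\varsigma_bD^2F(H_t)[Y_{ab},Y_{ab}]=2\sum_iw_i^\top\mathcal S\big(g_{s_i}(H_t)\big)w_i .
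\]
For $|s-s'|\le\eta$ we have $|f^{(j)}(s')|\le C_j\eta^{-j}f(s)$. By scaling, the Sobolev norm of $g_s$ then satisfies $\|g_s\|_{W^{2,2}}\le C\eta^{-7/2}f(s)$.

Fourier inversion and the Cauchy--Schwarz inequality give, simultaneously for all $g\in W^{2,2}(\RR)$,
\[
\|\mathcal S(g(H_t))\|\le C\|g\|_{W^{2,2}}\,\vartheta,\qquad \vartheta^2=\int\frac{\|\mathcal S(e^{\ii uH_t})\|^2}{(1+u^2)^2}\,du .
\]
By Lemma \ref{lem:key} and Minkowski's inequality, $\vartheta\prec N^{-1/2}$. We have $\eta^{-7/2}N^{-1/2}\le N^{-1/30}$ and $0\le F(H_t)\le2N$. Splitting according to whether $\vartheta\le N^{-1/2+1/200}$, we obtain
\[
\Big|\frac d{dt}\EE F(H_t)\Big|\le C\eta^{-7/2}\,\EE\big[(\vartheta+N^{-1/2})F(H_t)\big]\le N^{-1/40}\,\EE F(H_t)+N^{-4}.
\]
Gr\"onwall's lemma on $[0,C\log N]$, applied in both directions of time, and \eqref{eq:mix} prove \eqref{eq:mult}.

\emph{Step 3: the spectrum.} Let $\eta=N^{-2/15}$ and $d_q(E)=\EE\dist(E,\spec H^{(q)})$. The distance is a $C$-Lipschitz function of the Haar matrix. So it is within $\eta$ of its mean, except with probability $4e^{-cqN\eta^2}$.

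Consequently, for one of the two points $E'=E\pm d_1(E)$, the matrix $H$ has an eigenvalue within $\eta$ of $E'$ with probability at least $1/3$. Center $f$ at $E'$. Then $\phi_1\ge c/N$, and \eqref{eq:mult} gives $\phi_2\ge c/N$. On the other hand,
\[
\phi_2\le2\,\EE\exp\big(-\dist(E',\spec H^{(2)})/\eta\big).
\]
By concentration this forces $d_2(E')\le3\eta\log N$. Hence $d_2(E)\le d_1(E)+3\eta\log N$.

The same argument applies with $H$ and $H^{(2)}$ exchanged. Using it for each doubling, at the scale $(2^jN)^{-2/15}$, gives $d_1(E)\le d_{2^j}(E)+C\eta\log N$ for all $j$. By \eqref{eq:limit} and concentration, $d_q\to0$ at every point of $\supp\varpi$. Thus
\[
d_1(E)\le\dist(E,\supp\varpi)+C\eta\log N .
\]

For the reverse inequality, apply \eqref{eq:mult} to every $H^{(2^j)}$ with the same function $f$, centered at $E'$. The multiplicative errors have a bounded product, and the additive errors sum to $O(N^{-3})$. So $\frac1N\Tr\int f\,d\varpi\ge c/N$, which forces $\dist(E',\supp\varpi)\le3\eta\log N$.

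Altogether, $|d_1(E)-\dist(E,\supp\varpi)|\le C\eta\log N$ for all $E$. Concentration on an $\eta$-net of $[-C,C]$, together with \eqref{eq:apriori}, gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rmt}]
Apply Theorem \ref{thm:gen} to \eqref{eq:herm}. For the first bound, use a smooth extension of $s\mapsto\psi(s^2-1)$ from $\{|s|\ge1\}$ to $\RR$.

For the second, the negative eigenvalues of $H$ are the numbers $-\sqrt{1+x}$ with $x\in\spec\widehat\Sigma$, and the positive ones are $\sqrt{1+x}$ with $x\in\spec\widetilde\Sigma$. This holds with multiplicities, including at $x=0$, and for every blow-up. By \eqref{eq:limit}, $\supp\varpi$ is obtained from $\supp\bnu$ and $\supp\tnu$ in the same way. The positive and negative parts are at distance at least $2$, so the Hausdorff bound holds for each separately. It remains to note that $2/15>1/8$.
\end{proof}

\subsection{Proofs of the statistical results}

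\begin{proof}[Proof of Theorem \ref{thm:ridge}]
We have $\hat\theta_\lambda-\beta_*=(\widehat\Sigma+\lambda)^{-1}(X^\top\varepsilon/n-\lambda\beta_*)$ and $Y-X\hat\theta_\lambda=\lambda(\widetilde\Sigma+\lambda)^{-1}Y$. As in \cite{BDM24}, it follows that
\begin{gather*}
\hat r_\lambda^{test}=\sigma^2+\Tr[S\varphi_\lambda(\widehat\Sigma)],\qquad \varphi_\lambda(x)=\frac{\alpha^2\lambda^2/p+\sigma^2x/n}{(x+\lambda)^2},\\
\hat r^{train}_\lambda=\lambda^2\Tr\Big[\Big(\frac{\alpha^2}p\widetilde\Sigma+\frac{\sigma^2}n\Big)(\widetilde\Sigma+\lambda)^{-2}\Big].
\end{gather*}
Apply Theorem \ref{thm:rmt} to each vector of an orthonormal basis, chosen to diagonalise $S$ for the predictive risk, and take a union bound. The degrees of freedom are treated in the same way. Finally, $\partial_\lambda\varphi_\lambda(x)=2x(\alpha^2\lambda/p-\sigma^2/n)/(x+\lambda)^3$ and $\Tr[S\bnu]$ is a positive measure, which gives the minimiser.
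\end{proof}

\begin{lemma}\label{lem:smin}
Under Assumption \ref{h4}, $\PP(s_{\min}(W)\le c)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
After transposing and enlarging $K$ if necessary, we may assume that $p\le(1-4\delta)n$, with $\delta>0$ depending only on $K$. We may take $U$ in $SO(n)$. Fix a unit vector $v$ and condition on $V$. Let $a_1,\dots,a_n$ be the columns of $\Psi^{1/2}$. Then
\[
(Wv)_i=\langle a_i,U\xi_i\rangle,\qquad \xi_i=\Lambda V^\top\Sigma^{1/2}\diag(\gamma_{i1},\dots,\gamma_{ip})v,\qquad c\le\|\xi_i\|\le C .
\]
Let $u^i=\Psi^{-1/2}U\xi_i$ be the coordinate vector of $U\xi_i$ in the basis $(a_k)$. We have $\|u^i\|\ge b_0$, with $b_0>0$ depending only on $K$. Put $\theta=\delta b_0/2$, and call $k$ \emph{heavy} if $\max_i|u^i_k|>\theta$.

\emph{Step 1: few coordinates are heavy.} Let $q=\lceil\sqrt n\rceil$. If there are $q$ heavy coordinates, then some sum $\sum_{j\le q}\pm u^{i_j}_{k_j}$ with distinct $k_j$ exceeds $q\theta$. Each such sum is a centered $C\sqrt q$-Lipschitz function of $U$. By \eqref{eq:conc}, this event has probability at most $4(2n^2)^qe^{-cnq}\le e^{-c'n^{3/2}}$.

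\emph{Step 2: a good set of rows.} Suppose that fewer than $q$ coordinates are heavy. Let $\mathcal J$ contain all heavy coordinates, and each other coordinate independently with probability $\delta$. For each $i$, the sum $\sum_{k\in\mathcal J}(u^i_k)^2$ has mean at least $\delta\|u^i\|^2$ and variance at most $\delta\theta^2\|u^i\|^2$. By Chebyshev's inequality, it falls below $\delta\|u^i\|^2/2$ with probability at most $\delta$.

The expected number of indices $i$ for which this happens, or which lie in $\mathcal J$, is at most $q+2\delta n\le3\delta n$. So for some $\mathcal J$ there is a set $\mathcal I$ of $\ell=\lfloor(1-3\delta)n\rfloor$ indices of neither kind. It satisfies
\begin{equation}\label{eq:good}
\dist\big(U\xi_i,\operatorname{span}(a_k:k\in\mathcal I)\big)\ge b_1:=b_0\sqrt{\delta/(2K)}\qquad\text{for all }i\in\mathcal I .
\end{equation}

\emph{Step 3: small balls.} Fix a set $\mathcal I$ of size $\ell$, and reveal the vectors $U^\top a_i$, $i\in\mathcal I$, one at a time. Let $\mathcal E_i$ be the span of those revealed before $i$. Given the past, $U^\top a_i$ is a known vector plus a uniform point on a sphere of radius at least $K^{-1/2}$ in $\mathcal E_i^\perp$. This space has dimension between $3$ and $n$.

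The event $\dist(\xi_i,\mathcal E_i)\ge b_1$ depends only on the past, and it is implied by \eqref{eq:good}. On this event, $(Wv)_i$ has conditional density at most $C\sqrt n$. So the conditional mean of $\exp(-n(Wv)_i^2/\epsilon^2)$ is at most $C\epsilon$. Multiplying these bounds shows that $\|Wv\|\le\epsilon$ and \eqref{eq:good} hold together with probability at most $e^n(C\epsilon)^\ell$. Summing over $\mathcal I$,
\[
\PP(\|Wv\|\le\epsilon)\le(2e)^n(C\epsilon)^\ell+e^{-c'n^{3/2}}.
\]

If $\|W\|\le C$ and $s_{\min}(W)\le\epsilon/2$, then $\|Wv\|\le\epsilon$ for some $v$ in a fixed net of size $(C/\epsilon)^p$. Since $\ell-p\ge\delta n-1$, the union bound tends to zero for a small constant $\epsilon$. We conclude with \eqref{eq:apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
All blow-ups of $W$ satisfy Assumption \ref{h4} with the same $K$. Part (i) follows by applying Lemma \ref{lem:smin} to them and using \eqref{eq:limit}.

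For (ii), the matrices $\widehat\Sigma$ and $\widetilde\Sigma$ have the same nonzero eigenvalues, and so do their blow-ups. Hence $\supp\bnu\subset\{0\}\cup[\tau,C]$. By Theorem \ref{thm:rmt}, applied to the smaller of the two matrices, $\spec\widehat\Sigma\subset\{0\}\cup[\tau/2,C]$ with overwhelming probability. Now
\[
\hat r_0^{test}=\sigma^2+\frac{\alpha^2}p\Tr[S\psi_1(\widehat\Sigma)]+\frac{\sigma^2}n\Tr[S\psi_2(\widehat\Sigma)],\qquad \psi_1(x)=\one_{x=0},\quad\psi_2(x)=\frac{\one_{x>0}}x .
\]
On $\{0\}\cup[\tau/2,C]$ both functions agree with fixed smooth functions, so Theorem \ref{thm:rmt} applies. The limit as $\lambda\downarrow0$ follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Here $c_1=p/n$. Each $c_j$ is a polynomial in $p/n$ and the moments of $\tilde\mu$, so it converges. The limits vanish for all $j\ge2$ exactly when $\mu_\infty$ is the Marchenko--Pastur law.

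The moment $\int x^kd\bnu$ is a sum, over noncrossing partitions of $\{1,\dots,2k\}$, of nested cumulants of the form \eqref{eq:cum}. Keeping only the pairings gives the moments of an operator-valued semicircular model, with support in $[0,C]$. Its Stieltjes transform solves \eqref{eq:hln}, so it is $T^{\rm ind}$.

We have $\|\Delta[\Upsilon Y\Upsilon^\top]\|\le K^2p\|Y\|$. Hence the multilinear map \eqref{eq:cum}, and likewise its transposed version, has norm at most $C^j|c_j|(\|\Upsilon\|/n)^{2j-2}$. Under (c), every partition that is not a pairing therefore contributes $o(1)$ in operator norm. Polynomial approximation on $[0,C]$ gives (a), and (a) implies (b).

Now assume (b). The supports are uniformly bounded, so the normalised traces of the moments of the two models differ by $o(1)$. Suppose that $\mu_\infty$ is not the Marchenko--Pastur law, and let $k\ge2$ be minimal with $\lim c_k\ne0$. In the difference of the $k$-th moments, only the partition with one block survives. Its normalised trace is
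\[
\frac np\,c_k\Tr\Big[\Big(\frac{\Upsilon^\top\Upsilon}{np}\Big)^k\Big].
\]
This must tend to zero, which forces $\|\Upsilon\|/n\to0$.
\end{proof}

\subsection{Invariant matrices with a profile in free probability}

We end with the precise form of \eqref{eq:Rintro}.

\begin{theorem}\label{thm:sym}
Let $\Xi,B,\Upsilon$ be real symmetric $N\times N$ matrices with $\|\Xi\|,\|B\|,|\Upsilon_{ij}|\le K$. Let $R$ be the R-transform of the spectral law of $\Xi$, and let $O$ be Haar orthogonal. Then $H=B+\Upsilon\circ(O\Xi O^\top)$ satisfies the conclusions of Theorem \ref{thm:gen}, where $\varpi$ is the unique matrix distribution whose Stieltjes transform satisfies, for large $|z|$,
\[
T(z)=\big(B-zI+\mathcal R(-\Delta[T(z)])\big)^{-1},\qquad \mathcal R(D)=\Delta\big[\Upsilon\,R(D\Upsilon/N)\big].
\]
\end{theorem}

\begin{proof}
This is case (S), with $h=B+x$ and $x=\sum_{ij}\Upsilon_{ij}\mathsf e_ia\mathsf e_j$. Write $R(s)=\sum_j\kappa_js^{j-1}$. Since $\mathsf F(\mathsf e_lg\,\mathsf e_i)=\delta_{il}g_{ii}/N$, Equation \eqref{eq:nss} gives
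\[
\kappa_j^{\mathcal B}(xg,\dots,xg,x)=\kappa_j\,\Delta\big[\Upsilon(\Delta[g]\Upsilon/N)^{j-1}\big].
\]
Insert this in \eqref{eq:RG} with $b=z-B$ and $G=-T$. Uniqueness follows by contraction, as for Theorem \ref{thm:dyson}(i).
\end{proof}

For the Marchenko--Pastur law of ratio $c$, for instance, the formula reads $\mathcal R(D)=\Delta[\Upsilon(I-cD\Upsilon/N)^{-1}]$. This is the transform of a white sample covariance matrix under an arbitrary bounded mask or taper.

\begin{thebibliography}{ACDGM21}\small
\bibitem[ACDGM21]{ACDGM21} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel, C. Male. Freeness over the diagonal for large random matrices. \emph{Ann. Probab.} 49, 2021.
\bibitem[AEK17]{AEK17} J. Alt, L. Erd\H os, T. Kr\"uger. Local law for random Gram matrices. \emph{Electron. J. Probab.} 22, 2017.
\bibitem[AGZ10]{AGZ10} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
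\bibitem[ANV16]{ANV16} O. Arizmendi, I. Nechita, C. Vargas. On the asymptotic distribution of block-modified random matrices. \emph{J. Math. Phys.} 57, 2016.
\bibitem[AZP24]{AZP24} A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.
\bibitem[BBvH23]{BBvH23} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[BCSvH24]{BCSvH24} A. Bandeira, G. Cipolloni, D. Schr\"oder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\bibitem[BDM24]{BDM24} J. Bigot, I.-M. Dabo, C. Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200.
\bibitem[BG09]{BG09} F. Benaych-Georges. Rectangular random matrices, related convolution. \emph{Probab. Theory Related Fields} 144, 2009.
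\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BH24]{BH24} D. Bernard, L. Hruza. Structured random matrices and cyclic cumulants: a free probability approach. \emph{Random Matrices Theory Appl.} 13, 2024.
\bibitem[BMS17]{BMS17} S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732, 2017.
\bibitem[Bou26]{Bou26} P. Bousseyroux. R-transforms for non-Hermitian block random matrices: a spherical integral approach. arXiv:2609.31730.
\bibitem[CM14]{CM14} B. Collins, C. Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 2014.
\bibitem[C\'S06]{CS06} B. Collins, P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
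\bibitem[DB25]{DB25} I.-M. Dabo, J. Bigot. High-dimensional ridge regression with random features for non-identically distributed data with a variance profile. arXiv:2504.03035.
\bibitem[DW18]{DW18} E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 2018.
\bibitem[EH70]{EH70} C. Earle, R. Hamilton. A fixed point theorem for holomorphic mappings. \emph{Proc. Sympos. Pure Math.} 16, 1970.
\bibitem[GT02]{GT02} F. Guerra, F. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230, 2002.
\bibitem[HLN07]{HLN07} W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17, 2007.
\bibitem[HMRT22]{HMRT22} T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
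\bibitem[HRS07]{HRS07} J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007.
\bibitem[HYLA26]{HYLA26} K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
\bibitem[LLS24]{LLS24} K. Luo, Y. Li, P. Sur. ROTI-GCV: generalized cross-validation for right-rotationally invariant data. arXiv:2406.11666.
\bibitem[LPRT05]{LPRT05} A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 2005.
\bibitem[LS23]{LS23} Y. Li, P. Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.
\bibitem[MD26]{MD26} M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.
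\bibitem[NSS02]{NSS02} A. Nica, D. Shlyakhtenko, R. Speicher. Operator-valued distributions I. Characterizations of freeness. \emph{Int. Math. Res. Not.}, 2002.
\bibitem[Par22]{Par22} F. Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem[Shl96]{Shl96} D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Int. Math. Res. Not.}, 1996.
\bibitem[Spe98]{Spe98} R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.} 132, 1998.
\bibitem[SV12]{SV12} R. Speicher, C. Vargas. Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory. \emph{Random Matrices Theory Appl.} 1, 2012.
\bibitem[WCDS12]{WCDS12} S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. \emph{IEEE Trans. Inform. Theory} 58, 2012.
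\bibitem[ZJVM26]{ZJVM26} Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}

\end{document}
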